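\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\hRad}{\widehat{\mathfrak R}}
\newcommand{\wRad}{\overline{\mathfrak R}}
\newcommand{\cH}{\mathcal H}
\newcommand{\tH}{\widetilde{\mathcal H}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\epsilon}

\title{Unit Budgets: Instance-Optimal Bounds for\\ Structural Learning of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

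\begin{document}
\maketitle

\begin{abstract}
We prove new learning bounds for neural networks whose structure is chosen from the data. The \textsc{AdaNet} bound of Cortes et al.\ compares a single margin with a weighted average of layer complexities. We show that, up to lower-order terms, the generalization error is at most the training error that an adversary can cause by moving each unit, on average, by twice the Rademacher complexity of its layer. This quantity is the value of a linear program. It yields the \textsc{AdaNet} bound with half the leading constant and one logarithmic factor fewer, and it can tend to zero on problems where every bound based on margins and output weights is at least $1/4$. When the complexities dominate the lower-order terms, it is optimal for every pattern of unit outputs, with the exact leading constant. For worst-case Rademacher complexities, root-mean-square budgets give a fast-rate bound, which is optimal up to a polylogarithmic factor.
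\end{abstract}

\section{Introduction}

A network whose output is connected to all of its layers combines functions of very different complexity. Shallow units behave on new data much as they do on the training sample. Deep units may be able to memorize that sample. A theory of structural learning has to say how far such a mixture can be trusted.

The main theorem of \citet{adanet} gives the following answer. Let $\tH_k$ be the family of functions available in layer $k\le l$, and let $\alpha_k$ be the share of the output weight that a network $f$ places on that layer. For a fixed margin $\rho>0$, with probability at least $1-\delta$ over a sample of size $m$, every $f$ satisfies
\begin{equation}\label{eq:adanet}
R(f)\le \widehat R_{S,\rho}(f)+\frac4\rho\sum_{k=1}^l\alpha_k\Rad_m(\tH_k)+\frac2\rho\sqrt{\frac{\log l}m}
+\sqrt{\Big\lceil\frac4{\rho^2}\log\frac{\rho^2m}{\log l}\Big\rceil\frac{\log l}m+\frac{\log(2/\delta)}{2m}} .
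\end{equation}
Margin bounds have since been sharpened considerably. Their optimal order is known for finite base classes \citep{LS25} and, at zero margin error, for VC classes \citep{H26}.

All of these bounds reduce a training point to one number, its margin. When the layers differ in complexity, this loses essential information. A margin supplied by shallow units is likely to persist on test data, while the same margin supplied by deep units may disappear. Moreover, a deep unit that already votes as badly as it can on a point cannot do further damage there.

In this paper, we determine the bound that should replace \eqref{eq:adanet}. Each unit receives its own \emph{budget}, essentially $2\Rad_m(\tH_k)$. An adversary perturbs the outputs of the units on the training sample, keeping each output within its range and each average perturbation within its budget. We prove that the largest error the adversary can cause bounds $R(f)$, up to the usual confidence term (Theorem~\ref{th:main}). If the Rademacher complexities are controlled on all samples, the budgets can be imposed in root mean square, which gives fast rates (Theorem~\ref{th:fast}). Apart from the complexities themselves, neither bound depends on the number of units or on the total depth.

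Lower bounds for ensembles usually exhibit one hard configuration. Ours apply to every weight vector, every nondecreasing sequence of sufficiently large complexities, and every pattern of unit outputs (Theorem~\ref{th:lower}). They show that no guarantee computed from this information improves on Theorem~\ref{th:main} even by a constant factor, or on Theorem~\ref{th:fast} by more than a polylogarithmic factor. We also show that Theorem~\ref{th:main} cannot be matched by any bound that sees only margins and output weights, whatever notion of complexity it uses (Proposition~\ref{prop:sep}).

Earlier work and the origins of our tools are discussed in Appendix~\ref{app:related}. Sections~\ref{sec:arch} and~\ref{sec:problem} introduce the networks and the learning problem. Section~\ref{sec:bounds} states the generalization bounds, Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:algo} explains how the bounds are computed. The proofs are in Appendix~\ref{app:proofs}.

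\section{Network architecture}\label{sec:arch}

We use the architecture of \citet{adanet}. It is specified by a feature map $\Psi\colon\cX\to\mathbb R^{n_0}$, widths $n_k$, $1$-Lipschitz activations $\varphi_k$, an exponent $p\ge1$ and norm bounds $\Lambda_{k,s}\ge0$. The layer families are
\begin{align*}
\cH_1&=\big\{x\mapsto u\cdot\Psi(x):\ \|u\|_p\le\Lambda_{1,0}\big\},\\
\cH_k&=\Big\{\sum_{s<k}u_s\cdot(\varphi_s\circ \mathbf h_s):\ \mathbf h_s\in\cH_s^{n_s},\ \|u_s\|_p\le\Lambda_{k,s}\Big\},\qquad 1<k\le l,
\end{align*}
and $\tH_k=\cH_k\cup(-\cH_k)$. The hypothesis set $\cF$ is the convex hull of $\bigcup_k\tH_k$. Listing the units with nonzero output weight, we write a network $f\in\cF$ as
\[
f=\sum_{j=1}^Nw_jh_j,\qquad h_j\in\tH_{k_j},\qquad w_j>0,\qquad\sum_{j=1}^Nw_j=1 .
\]
The weight of layer $k$ is $\alpha_k=\sum_{j:k_j=k}w_j$. A statement about all $f\in\cF$ is meant for all such representations, with any $N$.

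Let $0<B_k<\infty$ satisfy $|h(x)|\le B_k$ for all $h\in\cH_k$ and $x\in\cX$. The ensemble theorem of \citet{deepboost}, from which \eqref{eq:adanet} is deduced, concerns functions with values in $[-1,1]$. We therefore compare with \eqref{eq:adanet} at $B_k=1$. Our upper bounds use no other property of the layers, so they hold for any finite or countable sequence of bounded families.

\section{Learning problem}\label{sec:problem}

A sample $S=((x_i,y_i))_{i=1}^m$ is drawn i.i.d.\ from a distribution $\cD$ on $\cX\times\{-1,+1\}$, and $\widehat\E$ denotes the average over $S$. The generalization error is $R(f)=\Pr[yf(x)\le0]$, and the empirical margin error is $\widehat R_{S,\rho}(f)=\widehat\E[1_{yf(x)\le\rho}]$. With independent uniform signs $\sigma_i$, the empirical, expected and worst-case Rademacher complexities of a family $\cG$ are
\[
\hRad_S(\cG)=\frac1m\E_\sigma\sup_{g\in\cG}\sum_{i=1}^m\sigma_ig(x_i),\qquad
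\Rad_m(\cG)=\E_S\hRad_S(\cG),\qquad \wRad_m(\cG)=\sup_S\hRad_S(\cG).
\]
The last supremum is over all samples of size $m$, repetitions included. We also use the expected overfitting of layer $k$,
\begin{equation}\label{eq:Delta}
\Delta_k=\E_S\sup_{h\in\tH_k}(\widehat\E-\E)[yh(x)]\ \le\ 2\Rad_m(\tH_k),
\end{equation}
where the inequality is standard symmetrization. As usual, suprema of random variables are assumed to be determined by countable subfamilies.

The \emph{votes} of $f$ at a labeled point form the vector $z(x,y)=(yh_j(x))_{j\le N}$, which lies in the box $Q=\prod_j[-B_{k_j},B_{k_j}]$. The point is misclassified exactly when its votes lie in the convex set
\[
K=\{z\in Q:\ w\cdot z\le0\}.
\]
Let $\nu_S$ be the empirical distribution of the votes of $f$ on $S$, so that $\nu_S(K)$ is the training error. Our problem is to find the smallest bound on $R(f)$ that can be computed from $\nu_S$, the output weights, and the ranges and complexities of the layers.

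\section{Generalization bounds}\label{sec:bounds}

Let $\nu$ be a finitely supported distribution on $Q$, let $\pi=(\pi_k)$ be positive budgets, and let $q\in\{1,2\}$. The \emph{perturbed error} is
\begin{equation}\label{eq:V}
V_q(\nu,\pi)=\sup\Big\{\Pr[Z'\in K]:\ Z\sim\nu,\ \ Z'\in Q,\ \ \E|Z_j-Z'_j|^q\le\pi_{k_j}^q\text{ for all }j\le N\Big\}.
\end{equation}
The supremum is over joint distributions of $(Z,Z')$, which we call couplings. It is nondecreasing in the budgets. Our main result is the following.

\begin{restatable}[Learning bound]{theorem}{ThmMain}\label{th:main}
Let $\pi_k=\Delta_k+B_k(8+\sqrt{2\log k})/\sqrt m$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $f\in\cF$ satisfies
\[
R(f)\le V_1(\nu_S,\pi)+\sqrt{\frac{\log(2/\delta)}{2m}} .
\]
\end{restatable}

By \eqref{eq:Delta}, $\Delta_k$ may be replaced by $2\Rad_m(\tH_k)$ or by any upper bound on it. The theorem does not say that the test votes can be coupled with the training votes within these budgets. The votes live in dimension $N$, which may far exceed $m$, and in general there is no such coupling. The test error nevertheless behaves as if there were.

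Two lemmas connect the perturbed error with margins. Given prices $\lambda\in[0,\infty)^N$, the cost of turning $z$ into an error is
\[
c_{q,\lambda}(z)=\min_{z'\in K}\sum_{j=1}^N\lambda_j|z_j-z_j'|^q .
\]

\begin{restatable}{lemma}{LemDual}\label{lem:dual}
For $q\in\{1,2\}$ and $\theta\in(0,1]$,
\begin{gather*}
V_q(\nu,\pi)=\min_{\lambda\ge0}\Big\{\E_{Z\sim\nu}\big(1-c_{q,\lambda}(Z)\big)_++\sum_j\lambda_j\pi_{k_j}^q\Big\},\\
V_q(\nu,\theta\pi)\ge\theta^qV_q(\nu,\pi)+(1-\theta^q)\nu(K).
\end{gather*}
\end{restatable}

\begin{restatable}{lemma}{LemCake}\label{lem:cake}
Let $J_t=\{j:\lambda_j>tw_j\}$. For every $z\in Q$,
\[
c_{1,\lambda}(z)=\int_0^\infty\Big(\sum_{j\in J_t}w_jz_j-\sum_{j\notin J_t}w_jB_{k_j}\Big)_+dt .
\]
\end{restatable}

Write $\lambda_j=w_j/\rho_j$. Theorem~\ref{th:main} then becomes a margin bound with a separate margin $\rho_j$ for each unit and complexity term $\sum_jw_j\pi_{k_j}/\rho_j$. All $N$ margins may be tuned on the training sample at no further cost. If they all equal $\rho$, then $c_{1,\lambda}=(yf(x))_+/\rho$ and the loss is the familiar ramp loss. Even when only $\widehat R_{S,\rho}(f)$ is retained from the sample, the theorem gives more than \eqref{eq:adanet}.

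\begin{restatable}[Explicit learning bound]{corollary}{CorExplicit}\label{cor:explicit}
Let $\pi$ be as in Theorem~\ref{th:main}, and let $\e_\rho(f)$ be the largest $\e\ge0$ with $\rho\e\le\sum_k\alpha_k\min\{\pi_k,2B_k\e\}$. With probability at least $1-\delta$, for all $f\in\cF$ and all $\rho>0$,
\[
R(f)\le\widehat R_{S,\rho}(f)+\e_\rho(f)+\sqrt{\frac{\log(2/\delta)}{2m}} .
\]
Moreover,
\[
\e_\rho(f)\le\frac2\rho\sum_k\alpha_k\Rad_m(\tH_k)+\frac1{\rho\sqrt m}\sum_k\alpha_kB_k\big(8+\sqrt{2\log k}\big).
\]
\end{restatable}

The last estimate halves the leading constant of \eqref{eq:adanet}. It also removes the factor $\sqrt{\log(\rho^2m/\log l)}$ and replaces $\sqrt{\log l}$ by a weighted average over the layers actually used. We have not optimized the number $8$, so the gain in these lower-order terms is one of order and need not be numerical for small $m$.

The quantity $\e_\rho(f)$ itself can be much smaller, because the contribution of each layer saturates. For every $d$ that makes the denominator positive,
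\[
\e_\rho(f)\le\frac{\sum_{k\le d}\alpha_k\pi_k}{\rho-2\sum_{k>d}\alpha_kB_k}.
\]
Suppose, for example, that $B_k=1$, $\Rad_m(\tH_k)\asymp\min\{1,2^k/\sqrt m\}$, $\alpha_k\propto k^{-2}$ and $l\ge\log_2m$. For fixed $\rho$, the complexity term of \eqref{eq:adanet} is $\Omega(1/\log m)$, whereas $\e_\rho(f)=O(1/\sqrt m)$.

Norm-based estimates of Rademacher complexity, such as Lemma~2 of \citet{adanet}, hold for every sample with bounded features. This stronger information prevents the adversary from spending its budget on a few large perturbations.

\begin{restatable}[Fast-rate learning bound]{theorem}{ThmFast}\label{th:fast}
There is an absolute constant $C$ with the following property. Let $m\ge2$, $\eta\in(0,1]$, $\delta\in(0,1)$ and
\[
\bar\pi_k=\frac{C\log^{5/2}m}\eta\Big(\wRad_m(\tH_k)+B_k\sqrt{\frac{\log(ek)}m}\Big).
\]
With probability at least $1-\delta$ over $S$, every $f\in\cF$ satisfies
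\[
R(f)\le(1+\eta)V_2(\nu_S,\bar\pi)+\frac{C(\log^5m+\log(1/\delta))}{\eta m}.
\]
\end{restatable}

The inequalities of Markov and Minkowski, applied to $w\cdot(Z-Z')$, give
\[
V_2(\nu_S,\bar\pi)\le\widehat R_{S,\rho}(f)+\Big(\frac1\rho\sum_k\alpha_k\bar\pi_k\Big)^2\qquad\text{for all }\rho>0.
\]
Theorem~\ref{th:fast} thus contains a relative version of \eqref{eq:adanet} in which the complexity term is squared.

\section{Lower bounds}\label{sec:lower}

In this section $B_k=1$. Fix $m$, $\delta$, numbers $0<r_1\le\dots\le r_l\le1$, output weights $w_1,\dots,w_N$ and layer indices $k_1,\dots,k_N$. A \emph{certificate} is a measurable function $U$ of the $m$ training vote vectors. It may depend in any way on the quantities just fixed.

We call $U$ \emph{valid for $\Rad_m$} if the following holds for every architecture with $[-1,1]$-valued layers and every distribution such that $\Rad_m(\tH_k)\le r_k$ for all $k$: with probability at least $1-\delta$, all networks with the given output weights and layer indices satisfy $R(f)\le U$. Validity for $\wRad_m$ is defined in the same way. The bound \eqref{eq:adanet} and Theorems~\ref{th:main} and~\ref{th:fast} all give certificates.

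\begin{restatable}[Instance optimality]{theorem}{ThmLower}\label{th:lower}
Let $\nu$ be a finitely supported distribution on $[-1,1]^N$. Evaluate a certificate $U$ on $m$ independent draws from $\nu$, and let $\widehat\nu$ be their empirical distribution.
\begin{enumerate}
\item[(a)] Suppose that $U$ is valid for $\Rad_m$ and that $\e=\frac8{r_1}\sqrt{\log(2Nl)/m}<1$. Let $\pi_k=2r_k+(8+\sqrt{2\log k})/\sqrt m$. With probability at least $1-2\delta$,
\[
U-\widehat\nu(K)\ge(1-\e)\big(V_1(\widehat\nu,\pi)-\widehat\nu(K)\big)-\sqrt{\frac{\log(1/\delta)}{2m}} .
\]
\item[(b)] Suppose that $U$ is valid for $\wRad_m$, that $r_1\ge20\sqrt{\log(2N)/m}$, and that $\nu$ is the empirical distribution of some $m$ vectors. With probability at least $1/4-\delta$,
\[
U\ge V_2(\widehat\nu,r)/512 .
\]
\end{enumerate}
\end{restatable}

Part (a) concerns the gap between the certificate and the training error. Whatever the distribution of the votes, no certificate beats the gap in Theorem~\ref{th:main} by more than the factor $1-\e$ and the confidence terms. Here $\e\to0$ as soon as $r_1\gg\sqrt{\log(2Nl)/m}$. In particular, the factor $2$ in the budgets is exact.

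For part (b), note that $V_2(\nu,r)\ge r_1^2$ for every $\nu$, since the adversary can move $Z$ to $0$ with probability $r_1^2$. If also $mr_1^2\ge\log(el/\delta)$, then Theorem~\ref{th:fast} with $\eta=1$ and Lemma~\ref{lem:dual} give $R(f)\le O(\log^5m)\,V_2(\nu_S,r)$. The upper and lower bounds therefore agree up to this factor.

The next result shows that the individual votes are needed. It applies even to bounds that know the layer families and the distribution exactly.

\begin{restatable}[Separation from margin bounds]{proposition}{PropSep}\label{prop:sep}
For every $m\ge81$, there are a two-layer architecture, a distribution and a network $f$ such that, for every sample $S$:
\begin{enumerate}
\item[(i)] $V_1(\nu_S,\pi)=O(m^{-1/4})$ for $f$, with the budgets of Theorem~\ref{th:main};
\item[(ii)] some network $f'$ with the same output weights and layer indices agrees with $f$ on $S$ and has $R(f')\ge1/4$.
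\end{enumerate}
\end{restatable}

Consider any bound that holds uniformly over $\cF$ and depends on the network only through its output weights, layer indices and training margins. It takes the same value at $f$ and at $f'$. Whenever it holds, it is therefore at least $1/4$ at $f$.

\section{Algorithm}\label{sec:algo}

Both bounds can be computed from the votes $z_{ij}=y_ih_j(x_i)$. In \eqref{eq:V}, the adversary gains nothing by raising a vote or by moving a point to a position outside $K$. By convexity, all destinations in $K$ of a given training point can be replaced by their mean. Let $a_i$ be the fraction of point $i$ sent to $K$, and let $e_{ij}/a_i$ be the decrease of its $j$-th vote. Then $V_q(\nu_S,\pi)$ is the maximum of $\frac1m\sum_ia_i$ subject to
\[
0\le a_i\le1,\quad0\le e_{ij}\le a_i(z_{ij}+B_{k_j}),\quad\sum_jw_je_{ij}\ge a_iy_if(x_i),\quad\frac1m\sum_i\frac{e_{ij}^q}{a_i^{q-1}}\le\pi_{k_j}^q,
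\]
where terms with $a_i=0$ are read as zero. This is a linear program for $q=1$ and a second-order cone program for $q=2$, in both cases of size $O(mN)$. It need not be solved exactly, since by Lemma~\ref{lem:dual} every choice of prices gives a valid bound.

\section{Conclusion}

The perturbed error is the sharp replacement for the weighted-average bound of \textsc{AdaNet}. Expected Rademacher complexities correspond to budgets in mean, with the exact leading constant. Worst-case complexities correspond to budgets in root mean square, up to a factor $\log^5m$ that we have not tried to optimize. The lower bounds range over the whole class of architectures and use clipped linear activations. They leave room for better guarantees that exploit a particular activation or the inner weights. Our results are theoretical, and we have not tested the perturbed error as a training criterion.

\appendix

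\section{Related work}\label{app:related}

Four lines of research bear on our results. The first is margin theory for ensembles \citep{SFBL,KP02}. The weighted average of complexities is due to \citet{deepboost} and was applied to networks by \citet{adanet}. Fast-rate margin bounds for general classes appear in \citet{SST} and \citet{CMS21}, and sharper ones for voting classifiers in \citet{HL25}, \citet{LS25} and \citet{H26}. For a single finite or VC base class, the last three have better logarithmic factors than Theorem~\ref{th:fast}. Proposition~\ref{prop:sep} limits every bound of this type when the layers are heterogeneous.

The second line uses finer properties of an individual ensemble. \citet{KPL} treat a tail of small weights separately, an idea related to the saturation in Corollary~\ref{cor:explicit}. \citet{KP05} and \citet{GKL} use the dispersion of the votes. These works assume finite or polynomially covered base classes, which is more information than a Rademacher complexity provides.

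The third line studies the inner structure of networks. Improved estimates of layer complexities, such as those of \citet{GRS}, can be inserted directly into our budgets. The idea of measuring the cheapest internal perturbation that causes an error comes from the all-layer margin of \citet{WM}, which is the closest precursor of $c_{q,\lambda}$. Their perturbations propagate through the network, and their analysis adds up the metric entropies of the perturbed modules. Ours act on the votes, respect their ranges, and incur no cost for the number of units. The two bounds use different information and are not comparable in general.

The fourth line is Wasserstein distributionally robust optimization. Lemma~\ref{lem:dual} is a version with several constraints of its standard duality \citep{BM19}. The link between robust classification error and the ramp loss appears in \citet{HW}, and \citet{Gao} shows that radii far below the Wasserstein distance between sample and population can certify generalization. We are not aware of earlier bounds with one budget per unit, or of an analogue of Theorem~\ref{th:lower}.

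Several of our tools are adaptations of classical ones. Lemma~\ref{lem:contr} combines Poissonization with a monotone variant of the contraction principle of \citet{LT}. Lemma~\ref{lem:cover} builds on Maurey's sampling method, as used by \citet{SFBL}, and on randomized multilevel estimation \citep{RG}. Its passage from Rademacher complexity to shattering follows \citet{SST}. The ghost-sample argument goes back to Vapnik and Chervonenkis.

\section{Proofs}\label{app:proofs}

We rely on the following known results. Throughout, $C$ denotes an absolute constant whose value may change.

\begin{enumerate}
\item[(F1)] (McDiarmid's inequality.) Let $F$ be a function of $m$ independent variables that changes by at most $b$ when one of them changes. Then $\E e^{t(F-\E F)}\le e^{t^2mb^2/8}$ and $\Pr[F-\E F>t]\le e^{-2t^2/(mb^2)}$ for $t>0$.
\item[(F2)] \citep{LT} If $\varphi$ is $1$-Lipschitz, then $\hRad_S(\varphi\circ\cG)\le\hRad_S(\cG)$.
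\item[(F3)] \citep{ABCH} A family $\gamma$-shatters points $\zeta_i$ if there are levels $t_i$ such that, for every sign vector $\sigma$, some member $u$ has $\sigma_i(u(\zeta_i)-t_i)\ge\gamma$ for all $i$. Let $n\ge2$ and $\e\in(0,1]$. If a family of $[0,2]$-valued functions on at most $n$ points $(\e/4)$-shatters no more than $d$ points, it has an $\e$-net in the supremum norm of log-cardinality at most $C(1+d)\log^2(n/\e)$.
\item[(F4)] \citep{Feige} If $Y$ is a finite sum of independent nonnegative variables, each of mean at most $1$, then $\Pr[Y<\E Y+1]\ge1/13$.
\item[(F5)] (Sauer's lemma.) Affine halfspaces of $\mathbb R^n$ cut out at most $(M+1)^{n+1}$ subsets of $M$ points.
\end{enumerate}

\subsection{The perturbed error}

\LemDual*

\begin{proof}
For $b\in[0,\infty)^N$, let $v(b)$ be the supremum in \eqref{eq:V} under the constraints $\E|Z_j-Z'_j|^q\le b_j$. The function $v$ is bounded and nondecreasing, and it is concave because couplings can be mixed. Since $v(0)=\nu(K)$, concavity gives the second claim. For every $\lambda\ge0$,
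\[
\sup_{b\ge0}\{v(b)-\lambda\cdot b\}=\sup_{(Z,Z')}\E\Big[1_K(Z')-\sum_j\lambda_j|Z_j-Z'_j|^q\Big]=\E\big(1-c_{q,\lambda}(Z)\big)_+,
\]
where the last step optimizes $Z'$ separately for each value of $Z$. The left side is at least $v(b^0)-\lambda\cdot b^0$ for $b^0=(\pi_{k_j}^q)_j$. Equality holds when $\lambda$ is a supergradient of $v$ at $b^0$. A supergradient exists because $b^0$ is an interior point, and it is nonnegative because $v$ is nondecreasing.
\end{proof}

\LemCake*

\begin{proof}
Both sides vanish if $w\cdot z\le0$, so assume $w\cdot z>0$. Raising a vote never helps. With $e_j=w_j(z_j-z_j')$, we therefore minimize
\[
\sum_j\frac{\lambda_j}{w_j}e_j=\int_0^\infty\sum_{j\in J_t}e_j\,dt
\]
subject to $0\le e_j\le w_j(z_j+B_{k_j})$ and $\sum_je_j\ge w\cdot z$. These constraints imply
\[
\sum_{j\in J_t}e_j\ge\Big(w\cdot z-\sum_{j\notin J_t}w_j(z_j+B_{k_j})\Big)_+,
\]
and the right side is the claimed integrand. Filling the $e_j$ to capacity in increasing order of $\lambda_j/w_j$, until their sum reaches $w\cdot z$, gives equality for all $t$ at once.
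\end{proof}

In the proofs of Theorems~\ref{th:main} and~\ref{th:fast} we may assume $B_k=1$. Indeed, divide the functions and the budget of layer $k$ by $B_k$, multiply $w_j$ by $B_{k_j}$, and renormalize the weights. This changes neither $R(f)$ nor $V_q$.

\subsection{Budgets in mean}

Extend $S$ to an infinite i.i.d.\ sequence $\zeta_i=(x_i,y_i)$, and let $M$ be an independent Poisson variable of mean $m$. For a bounded function $g$, put
\[
X(g)=\frac1m\sum_{i=1}^Mg(\zeta_i)-\E g .
\]
We will use that $\E(M-m)_+=\E(m-M)_+\le\sqrt m/2$.

\begin{lemma}\label{lem:contr}
Let $(g_a)$ be uniformly bounded functions, let $(A_a)$ be real numbers bounded above, and let $\phi$ be nondecreasing and $1$-Lipschitz. Then
\[
\E\sup_a\{X(\phi\circ g_a)+A_a\}\le\E\sup_a\{X(g_a)+A_a\}.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take the index set finite. By uniform approximation we may then take all $g_a$ constant on the cells of a finite partition. For a function $g$ constant on these cells, $X(g)=\sum_P\xi_Pg(P)$. The $\xi_P$ are independent and centered, because the cell counts are independent Poisson variables. Removing $\phi$ one cell at a time, conditionally on the other cells, reduces the claim to
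\[
\E\max_a\{b_a+\xi\phi(v_a)\}\le\E\max_a\{b_a+\xi v_a\}
\]
for a centered variable $\xi$ and real numbers $b_a,v_a$.

Let $a_0$ maximize $b_a$. We have $\phi(v_a)-\phi(v_{a_0})=\theta_a(v_a-v_{a_0})$ with $\theta_a\in[0,1]$. Hence
\[
b_a+\xi\big(\phi(v_a)-\phi(v_{a_0})\big)\le\max\{b_a,\ b_a+\xi(v_a-v_{a_0})\}\le\max_{a'}\{b_{a'}+\xi(v_{a'}-v_{a_0})\},
\]
where the last step uses $b_a\le b_{a_0}$. Maximize over $a$, take expectations, and use $\E\xi=0$.
\end{proof}

\ThmMain*

\begin{proof}
Assume $B_k=1$, and set $\kappa_k=\Delta_k+\sqrt{2\log k/m}$ and $\omega=\sqrt{\log(2/\delta)/(2m)}$. Given $f$ and $\lambda$, regard $c=c_{1,\lambda}(z(x,y))$ and $\psi=\min\{1,c\}$ as functions of the labeled point. Since $0\in K$, we have $0\le c\le\|\lambda\|_1$. For an integer $n\ge1$, define
\[
\Phi_n=\sup_{f,\ \|\lambda\|_1\le n}\Big\{(\widehat\E-\E)\psi-\sum_j\lambda_j\kappa_{k_j}\Big\}.
\]

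\emph{Step 1: removing the truncation.} As $\psi\in[0,1]$, we have $(\widehat\E-\E)\psi\le X(\psi)+(m-M)_+/m$. Lemma~\ref{lem:contr} with $\phi=\min\{1,\cdot\}$ gives
\begin{equation}\label{eq:step1}
\E\Phi_n\le\frac1{2\sqrt m}+\E\sup_{f,\ \|\lambda\|_1\le n}\Big\{X(c)-\sum_j\lambda_j\kappa_{k_j}\Big\}.
\end{equation}

\emph{Step 2: reduction to single units.} Let $W_t=\sum_{j\in J_t}w_j$. When $W_t>0$, put $\beta_j^t=w_j1_{j\in J_t}/W_t$ and $\theta_t=\min\{1,(1-W_t)/W_t\}$. By Lemma~\ref{lem:cake}, with integrals taken over $\{t:W_t>0\}$,
\[
c=\int W_t\Big(\sum_j\beta_j^t(z_j-\theta_t)\Big)_+dt,\qquad\lambda_j=\int W_t\beta^t_j\,dt,\qquad\|\lambda\|_1=\int W_t\,dt .
\]
Capping $\theta_t$ at $1$ is harmless: when the cap is active, the integrand is zero with or without it. The integrals are finite sums, since $J_t$ is piecewise constant. Define
\[
Y=\sup\Big\{X\Big(\big(\textstyle\sum_j\beta_j(yh_j-\theta)\big)_+\Big)-\sum_j\beta_j\kappa_{k_j}\Big\},
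\]
where the supremum is over finite lists of units $h_j\in\tH_{k_j}$, over $\beta\ge0$ with $\|\beta\|_1\le1$, and over $\theta\in[0,1]$. Then $Y\ge0$, and by linearity of $X$ the supremum in \eqref{eq:step1} is at most $nY$. Lemma~\ref{lem:contr} with $\phi=(\cdot)_+$ removes the positive part. The resulting expression is linear in $\beta$, so
\[
\E Y\le\E\sup_{k,\ h\in\tH_k,\ \theta\in[0,1]}\big(X(yh-\theta)-\kappa_k\big)_+ .
\]

\emph{Step 3: the choice of layer.} Let $F_k=\sup_{h\in\tH_k}(\widehat\E-\E)[yh]$, so that $\E F_k=\Delta_k$. Since $yh-\theta\in[-2,1]$,
\[
X(yh-\theta)\le F_k+\frac{(M-m)_++2(m-M)_+}m,
\]
and the last term has mean at most $3/(2\sqrt m)$. By (F1) with $b=2/m$, for $t>0$,
\[
\Pr\Big[\sup_k(F_k-\kappa_k)>\frac t{\sqrt m}\Big]\le e^{-t^2/2}\sum_{k\ge1}\frac{e^{-t\sqrt{2\log k}}}k
\le e^{-t^2/2}\Big(1+\int_0^\infty se^{-ts}ds\Big)=e^{-t^2/2}\Big(1+\frac1{t^2}\Big).
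\]
Here we compared the sum with an integral and substituted $s=\sqrt{2\log k}$. The right side is the derivative of $-e^{-t^2/2}/t$. Integrating over $t\ge1$ gives $\E\sup_k(F_k-\kappa_k)_+\le(1+e^{-1/2})/\sqrt m$. Hence $\E Y\le3.5/\sqrt m$ and $\E\Phi_n\le(0.5+3.5n)/\sqrt m$.

\emph{Step 4: uniformity in the prices.} By (F1) with $b=1/m$,
\[
\Pr\Big[\Phi_n>\E\Phi_n+\omega+\frac{n-1}{2\sqrt m}\Big]\le\frac\delta2e^{-(n-1)^2/2}.
\]
These probabilities sum to less than $\delta$. So, with probability at least $1-\delta$, we have $\Phi_n\le4n/\sqrt m+\omega$ for all $n$. We claim that on this event, for all $f$ and $\lambda\ge0$,
\begin{equation}\label{eq:unif}
(\widehat\E-\E)\psi\le\sum_j\lambda_j\pi_{k_j}+\omega .
\end{equation}
If $\|\lambda\|_1\ge1/2$, take $n=\lceil\|\lambda\|_1\rceil\le2\|\lambda\|_1$ and use $\pi_k=\kappa_k+8/\sqrt m$. If $\|\lambda\|_1\le1/2$, then $\psi=c$ is positively homogeneous in $\lambda$, and \eqref{eq:unif} follows by scaling down from the case $\|\lambda\|_1=1/2$.

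Finally, $\psi$ vanishes on misclassified points, so
\[
R(f)\le1-\E\psi\le\widehat\E(1-c)_++\sum_j\lambda_j\pi_{k_j}+\omega .
\]
Minimize over $\lambda$ and apply Lemma~\ref{lem:dual}.
\end{proof}

\CorExplicit*

\begin{proof}
Take a feasible coupling for $V_1(\nu_S,\pi)$. Let $E=\{w\cdot Z>\rho,\ Z'\in K\}$ and $\e=\Pr[E]$. Then
\[
\rho\e\le\sum_jw_j\E\big[|Z_j-Z'_j|1_E\big]\le\sum_k\alpha_k\min\{\pi_k,2B_k\e\}.
\]
Thus $\Pr[Z'\in K]\le\widehat R_{S,\rho}(f)+\e_\rho(f)$, and Theorem~\ref{th:main} applies. The second claim follows from $\rho\e_\rho(f)\le\sum_k\alpha_k\pi_k$ and \eqref{eq:Delta}.
\end{proof}

\subsection{Budgets in root mean square}

Assume $B_k=1$ and $m\ge2$. Let $d_k=m\wRad_m(\tH_k)^2+\log(ek)\ge1$. For a network $f$ and strictly positive prices $\lambda$, put $D(f,\lambda)=\sum_j\lambda_jd_{k_j}$. A labeled point is an \emph{error} if its votes $z$ lie in $K$, and it is \emph{safe} if $c_{2,\lambda}(z)\ge1$.

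\begin{lemma}\label{lem:cover}
Let $T$ be a set of at most $2m$ labeled points, and let $D\in\{1,\dots,m\}$. There is a family $\cA$ of subsets of $T$ with $\log|\cA|\le CD\log^5m$ such that, whenever $D(f,\lambda)\le D$, some $A\in\cA$ contains all errors in $T$ and no safe point.
\end{lemma}

\begin{proof}
\emph{Step 1: expanding a unit into nonnegative increments.} Consider the $[0,2]$-valued functions $u=1+yh$ on $T$, with $h\in\tH_k$. Suppose they $\gamma$-shatter $n\le m$ points. Repeat each point $b=\lfloor m/n\rfloor\ge m/(2n)$ times, and complete to a sample of size $m$ arbitrarily. By Jensen's inequality, the added points do not decrease the expected supremum. Khintchine's inequality $\E|\sigma_1+\dots+\sigma_b|\ge\sqrt{b/2}$ then gives
\[
\wRad_m(\tH_k)\ge\frac{\gamma n}m\sqrt{\frac b2}\ge\frac\gamma2\sqrt{\frac nm}.
\]
So $n\le4d_k/\gamma^2$. As $|T|\le2m$, no $\gamma$-shattered subset of $T$ has more than $8d_k/\gamma^2$ points.

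Let $L=\lceil\log_2(4\sqrt m)\rceil$. By (F3), for each $k$ and $1\le s\le L$ we can fix a $2^{-s}$-net of log-cardinality at most $Cd_k4^s\log^2m$. Given $u$, let $v_s$ be an element of this net within $2^{-s}$ of $u$, and set
\[
u^0=0,\qquad u^s=\max\{u^{s-1},v_s-2^{-s}\},\qquad e^s=u^s-u^{s-1}.
\]
Then $u-2^{1-s}\le u^s\le u$ for $0\le s\le L$. Consequently
\[
0\le e^s\le2^{2-s},\qquad u-\frac1{2\sqrt m}\le\sum_{s=1}^Le^s\le u .
\]
The increment $e^s$ is determined by $v_1,\dots,v_s$. It therefore lies in a fixed set $\cE_{k,s}$ with $\log|\cE_{k,s}|\le Cd_k4^s\log^2m$. Give each element of $\cE_{k,s}$ the \emph{length}
\[
\ell_{k,s}=\log\big(4k^2L(2m+1)|\cE_{k,s}|\big)\le Cd_k4^s\log^2m .
\]
These lengths satisfy
\begin{equation}\label{eq:kraft}
\sum_{k,s}|\cE_{k,s}|\exp(-\ell_{k,s})\le\frac1{2(2m+1)}.
\end{equation}

\emph{Step 2: a random sparse network.} Fix $(f,\lambda)$ with $D(f,\lambda)\le D$. In particular $\sum_j\lambda_j\le m$. Let $e_j^s$ be the increments of $u_j=1+yh_j$. Take independent Poisson variables $\xi_{j,s}$ with means $\mu_{j,s}=1664L\lambda_j4^{-s}$, and define
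\[
\widehat u_j=\sum_{s=1}^L\frac{\xi_{j,s}}{\mu_{j,s}}e^s_j,\qquad\widehat A=\{\zeta\in T:\ w\cdot\widehat u(\zeta)\le1\}.
\]
At each point of $T$, the $\widehat u_j$ are independent and nonnegative, with
\[
u_j-\frac1{2\sqrt m}\le\E\widehat u_j\le u_j,\qquad\operatorname{Var}\widehat u_j\le\sum_{s=1}^L\frac{16\cdot4^{-s}}{\mu_{j,s}}=\frac1{104\lambda_j}.
\]

At an error, $w\cdot u\le1$, so $Y=w\cdot\widehat u$ has mean at most $1$. Poisson variables are infinitely divisible. Hence, for every $n$, the variable $nY$ is distributed as a sum of $n$ independent nonnegative variables of mean at most $1$. By (F4), $\Pr[Y<1+1/n]\ge1/13$. Letting $n\to\infty$ shows that an error belongs to $\widehat A$ with probability at least $1/13$.

At a safe point, $0<w\cdot z<w\cdot u$. By continuity there is $t>0$ such that the vector with coordinates $\gamma_j=\min\{u_j,tw_j/\lambda_j\}$ satisfies $w\cdot\gamma=w\cdot z$. Then $z-\gamma\in K$, so $\tau=(\sum_j\lambda_j\gamma_j^2)^{1/2}\ge1$. Put $b_j=\lambda_j\gamma_j/t\in[0,w_j]$. For each $j$, either $b_j=w_j$ or $\gamma_j=u_j$. It follows that $b\cdot(u-\gamma)=w\cdot(u-\gamma)=1$, and hence
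\[
b\cdot u=1+\frac{\tau^2}t,\qquad\sum_j\frac{b_j^2}{\lambda_j}=\frac{\tau^2}{t^2},\qquad\sum_jb_j\le\frac{\sqrt m\,\tau}t,
\]
the last by the Cauchy--Schwarz inequality. Thus $b\cdot\widehat u$ has mean at least $1+\tau^2/t-\tau/(2t)\ge1+\tau/(2t)$ and variance at most $\tau^2/(104t^2)$. Since $w\cdot\widehat u\ge b\cdot\widehat u$, Chebyshev's inequality shows that a safe point belongs to $\widehat A$ with probability at most $1/26$.

\emph{Step 3: amplification and counting.} Draw $J=\lceil1352\log(8m)\rceil$ independent copies of $\widehat A$. Let $A$ consist of the points lying in at least $3J/52$ of them. By Hoeffding's inequality, $A$ contains all errors and no safe point, except with probability at most $2m\exp(-2J/52^2)\le1/4$.

Each copy uses only the increments with $\xi_{j,s}\ge1$. The expected total length of the increments used by all copies is at most
\[
J\sum_{j,s}\mu_{j,s}\ell_{k_j,s}\le CJL^2D\log^2m .
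\]
By Markov's inequality, some realization gives a correct set $A$ and has total length at most $\Gamma=CD\log^5m$.

Describe a copy by the list of increments it uses, with their indices $(k,s)$, together with the subset of $T$ that it cuts out. By (F5), a list of $n$ increments allows at most $(2m+1)^{n+1}$ subsets. By \eqref{eq:kraft}, the sum of $\exp(-\text{length})$ over all descriptions is at most
\[
\sum_{n\ge0}(2m+1)^{n+1}\big(2(2m+1)\big)^{-n}=4m+2 .
\]
So at most $\exp(\Gamma)(4m+2)^J$ tuples of $J$ descriptions have total length at most $\Gamma$. Let $\cA$ be the family of sets $A$ produced by these tuples. It does not depend on $(f,\lambda)$ and has the required size.
\end{proof}

\ThmFast*

\begin{proof}
Let $t=\eta/6$, and let $\widehat R_\lambda(f)$ be the fraction of training points that are not safe. For $D\in\{1,\dots,m\}$, put
\[
\Phi_D=\sup_{D(f,\lambda)\le D}mt\big[(1-t)R(f)-(1+t)\widehat R_\lambda(f)\big].
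\]
By Jensen's inequality, $\E\exp(\Phi_D)$ does not decrease when $R(f)$ is replaced by the error on an independent sample $(\zeta_i')_{i\le m}$. Swapping each pair $(\zeta_i,\zeta'_i)$ independently with probability $1/2$ preserves the joint distribution of the two samples.

Condition on the points before the swaps, and let $\cA$ be the family that Lemma~\ref{lem:cover} provides for their union. The exponential of the supremum is at most
\[
\sum_{A\in\cA}\prod_{i=1}^m\exp\big(t(1-t)1_A(\zeta'_i)-t(1+t)1_A(\zeta_i)\big).
\]
Averaged over its swap, a factor equals $1$, $e^{-t^2}\cosh t$ or $e^{-2t^2}$, according as $A$ contains zero, one or two members of the pair. All three values are at most $1$. Hence $\log\E\exp(\Phi_D)\le CD\log^5m$.

By Markov's inequality and a union bound over $D$, with probability at least $1-\delta$, for all $f$ and $\lambda>0$,
\[
(1-t)R(f)\le(1+t)\widehat R_\lambda(f)+\frac{C(1+D(f,\lambda))\log^5m+\log(1/\delta)}{tm}.
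\]
When $D(f,\lambda)>m$, this inequality is trivial for large enough $C$.

Apply it to the prices $\lambda/t$. A point that is not safe for these prices has $c_{2,\lambda}<t$, so $\widehat R_{\lambda/t}(f)\le\widehat\E(1-c_{2,\lambda})_+/(1-t)$. Since $(1+t)/(1-t)^2\le1+\eta$, we obtain
\[
R(f)\le(1+\eta)\Big[\widehat\E(1-c_{2,\lambda})_++\sum_j\lambda_j\frac{Cd_{k_j}\log^5m}{\eta^2m}\Big]+\frac{C(\log^5m+\log(1/\delta))}{\eta m}.
\]
The coefficient of $\lambda_j$ in the bracket is at most $\bar\pi_{k_j}^2$ if the constant in $\bar\pi$ is large enough. By continuity the inequality extends to all $\lambda\ge0$, and Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\subsection{Lower bounds}

We first show that arbitrary finite families can be placed inside a network of Section~\ref{sec:arch} at almost no cost in complexity. In all the constructions below, the label is $+1$.

\begin{lemma}\label{lem:real}
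Let $\cX$ be finite, and let $\Rad$ denote either $\wRad_m$ or $\Rad_m$ for a fixed distribution. Let $0<r_1\le\dots\le r_l$ and $\e_0=\sqrt{2\log(2N)/m}\,/r_1$. Let $\cG_1,\dots,\cG_N$ be nonempty finite families of $[-1,1]$-valued functions with $\Rad(\cG_j)\le(1-\e_0)r_{k_j}$. Then there is an architecture with $[-1,1]$-valued layers and $\Rad(\tH_k)\le r_k$ for all $k$, in which any choice of functions $g_j\in\cG_j$ is computed by the units of one network, with $g_j$ in layer $k_j$.
\end{lemma}

\begin{proof}
Take $p=1$, $\Lambda_{1,0}=1$ and $n_k=N$ for $k\ge1$. The coordinates of $\Psi$ are the functions $(r_1/r_{k_j})g$ with $j\le N$ and $g\in\cG_j$. For $k>1$, let $\Lambda_{k,k-1}=r_k/r_{k-1}$, let all other $\Lambda_{k,s}$ vanish, and let $\varphi_{k-1}$ clip its argument to $[-r_{k-1}/r_k,\,r_{k-1}/r_k]$. Every $\cH_k$ is then symmetric and $[-1,1]$-valued.

The supremum defining the Rademacher complexity of $\cH_1$ is the maximum of the $2N$ variables
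\[
\frac{r_1}{r_{k_j}}\sup_{g\in\cG_j}\frac{\pm1}m\sum_i\sigma_ig(x_i).
\]
View them as functions of the independent pairs $(\sigma_i,x_i)$ in the case of $\Rad_m$, and of the $\sigma_i$ for a fixed sample in the case of $\wRad_m$. Each has mean at most $(1-\e_0)r_1$ and bounded differences $2/m$. The exponential moment bound in (F1) gives $\Rad(\cH_1)\le(1-\e_0)r_1+\sqrt{2\log(2N)/m}=r_1$.

Since $\varphi_{k-1}$ is odd, $\varphi_{k-1}\circ\cH_{k-1}$ is symmetric, and $\cH_k$ lies in $r_k/r_{k-1}$ times its convex hull. By (F2) and induction, $\Rad(\cH_k)\le r_k$.

Finally, let unit $j$ of layer $k\le k_j$ compute $(r_k/r_{k_j})g_j$. In the first layer this is a coordinate of $\Psi$. For $k<k_j$ its absolute value is at most $r_k/r_{k+1}$, so it is not clipped, and one connection of weight $r_{k+1}/r_k$ produces the next unit.
\end{proof}

We also need a simple estimate. Let $\cG$ consist of all functions that take, at each $x$, one of two prescribed values at distance $d(x)$. If $x$ occurs $m_x$ times in $S$, subtracting the midpoint function gives
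\begin{equation}\label{eq:two}
\hRad_S(\cG)\le\frac1{2m}\sum_xd(x)\sqrt{m_x}\le\min\Big\{\frac12\widehat\E[d],\ \frac1{2\sqrt m}\Big(\sum_xd(x)^2\Big)^{1/2}\Big\}.
\end{equation}

\ThmLower*

\begin{proof}
Both parts use the same scheme. Each input $x$ carries two vectors $z(x),z'(x)\in[-1,1]^N$, and $z(x)$ has distribution $\nu$. The family $\cG_j$ consists of all functions with $g(x)\in\{z_j(x),z_j'(x)\}$ for every $x$. Given $S$, let $f_S$ be the network whose votes are $z(x)$ at sampled inputs and $z'(x)$ elsewhere. Its training votes are $m$ independent draws from $\nu$. If the $\cG_j$ satisfy the hypothesis of Lemma~\ref{lem:real}, validity therefore gives $U\ge R(f_S)$ with probability at least $1-\delta$.

\emph{(a)} Let $\e_1=(8+\sqrt{2\log l})/(2r_1\sqrt m)$. Then $\pi_k\le2(1+\e_1)r_k$. Also $\e_0+\e_1\le\e$, because $\sqrt2+4/\sqrt{\log2}+1/\sqrt2<8$. Hence $(1-\e)\pi_k\le2(1-\e_0)r_k$.

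Let $v=V_1(\nu,(1-\e)\pi)$ and $\iota>0$. Take a feasible coupling with $\Pr[Z'\in K]\ge v-\iota$. Replace $Z'$ by $\E[Z'\mid Z,1_K(Z')]$. By convexity this preserves both properties, and the coupling now has a finite support $\Omega$. Let $\cX=\Omega\times\{1,\dots,M\}$ with $M\ge m/\iota$. The first component of $x$ is drawn from the coupling and specifies $(z(x),z'(x))$. The second is independent and uniform. By \eqref{eq:two},
\[
\Rad_m(\cG_j)\le\tfrac12\E|Z_j-Z'_j|\le(1-\e_0)r_{k_j},
\]
so Lemma~\ref{lem:real} applies. The sampled inputs have total mass at most $m/M$, so $R(f_S)\ge v-2\iota$. Thus $\Pr[U\ge v-2\iota]\ge1-\delta$. The distribution of $U$ does not depend on $\iota$, and so $\Pr[U\ge v]\ge1-\delta$.

It remains to pass from $\nu$ to $\widehat\nu$. Let $\lambda$ attain the minimum in Lemma~\ref{lem:dual} for $V_1(\nu,\pi)$. Apply Hoeffding's inequality to the $[0,1]$-valued function $(1-\e)(1-c_{1,\lambda})_++\e1_K$. With probability at least $1-\delta$,
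\[
(1-\e)V_1(\widehat\nu,\pi)+\e\widehat\nu(K)-\sqrt{\frac{\log(1/\delta)}{2m}}\le(1-\e)V_1(\nu,\pi)+\e\nu(K)\le v,
\]
where the two inequalities use the two parts of Lemma~\ref{lem:dual}. A union bound proves (a).

\emph{(b)} Let $\nu$ be the empirical distribution of $z^1,\dots,z^m$. By Lemma~\ref{lem:dual}, there is a coupling feasible for the budgets $r/4$ with
\[
v:=\Pr[Z'\in K]\ge V_2(\nu,r)/32\ge r_1^2/32>8/m .
\]
Let $a_i=\Pr[Z'\in K\mid Z=z^i]$. When $a_i>0$, let $\bar z^i=\E[Z'\mid Z=z^i,Z'\in K]\in K$, and otherwise let $\bar z^i=0$. Then $\sum_ia_i=mv$, and Jensen's inequality gives $\sum_ia_i(z^i_j-\bar z^i_j)^2\le mr_{k_j}^2/16$.

Form a set $I$ by including each $i$ independently with probability $a_i$. By Chebyshev's inequality, $\Pr[|I|<mv/2]\le4/(mv)<1/2$. The sum $Y_j=\sum_{i\in I}(z_j^i-\bar z^i_j)^2$ has independent terms in $[0,4]$, so
\[
\E\exp(Y_j/4)\le\exp\big((e-1)\E Y_j/4\big)\le\exp(mr_{k_j}^2/32).
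\]
Therefore $\Pr[Y_j>mr_{k_j}^2/4]\le\exp(-mr_1^2/32)\le1/(2N)$. We can thus fix a set $I$ with $|I|\ge mv/2$ and $Y_j\le mr_{k_j}^2/4$ for all $j$.

Let $\cX=\{1,\dots,m\}\times\{1,2,3,4\}$ carry the uniform distribution. For $x=(i,b)$, put $z(x)=z^i$. Put $z'(x)=\bar z^i$ if $i\in I$, and $z'(x)=z^i$ otherwise. By \eqref{eq:two}, $\wRad_m(\cG_j)\le\sqrt{Y_j/m}\le r_{k_j}/2$. Since $\e_0\le1/2$, Lemma~\ref{lem:real} applies.

Each input is sampled with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the inputs with $i\in I$ are not sampled. In that case
\[
R(f_S)\ge\frac{|I|}{2m}\ge\frac v4\ge\frac{V_2(\nu,r)}{128}.
\]
Hence $\Pr[U\ge V_2(\nu,r)/128]\ge1/2-\delta$. Finally, the dual formula in Lemma~\ref{lem:dual} gives $\E V_2(\widehat\nu,r)\le V_2(\nu,r)$. So $V_2(\widehat\nu,r)\le4V_2(\nu,r)$ with probability at least $3/4$, and (b) follows.
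\end{proof}

\PropSep*

\begin{proof}
Let $\gamma=m^{-1/4}\le1/3$, $w_1=(1+\gamma)/2$ and $w_2=(1-\gamma)/2$. Let $\cX$ be the disjoint union of two sets $X_1,X_2$ of size $2m$, with the uniform distribution. Put
\[
h_1=1_{X_1},\qquad h_2=1_{X_2}-1_{X_1},\qquad f=w_1h_1+w_2h_2 .
\]
Let $\cG$ consist of the functions equal to $1$ on $X_2$ and with values in $\{0,\gamma/w_2\}\subset[0,1]$ on $X_1$. By \eqref{eq:two}, $\Rad_m(\cG)\le3\gamma/2$. Apply Lemma~\ref{lem:real} to the four families $\{h_1\},\{h_2\},\{0\},\cG$, placed in layers $1,2,1,2$, with $r_1=2\sqrt{2\log8/m}$ and $r_2=3\gamma\ge r_1$. Here $\e_0=1/2$. The budgets of Theorem~\ref{th:main} satisfy $\pi_1=O(m^{-1/2})$ and $\pi_2=O(\gamma)$.

On $X_1$ the votes of $f$ are $(1,-1)$. The second vote cannot decrease, so reaching $K$ requires moving the first by at least $\gamma$. On $X_2$ the votes are $(0,1)$, and reaching $K$ requires a total movement of at least $w_2\ge1/3$. By Markov's inequality,
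\[
V_1(\nu_S,\pi)\le\pi_1/\gamma+3(\pi_1+\pi_2)=O(m^{-1/4}),
\]
which is (i).

For (ii), let $g\in\cG$ equal $\gamma/w_2$ on the sampled points of $X_1$ and $0$ on the rest of $X_1$. The network $f'=w_1\cdot0+w_2g$ agrees with $f$ on $S$. It vanishes on at least $m$ of the $4m$ inputs, so $R(f')\ge1/4$.
\end{proof}

\end{document}
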